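# How much data does Bayesian learning of context-specific independence need? Phase transitions for labeled directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of the Bayesian score for labeled directed acyclic graphs (LDAGs) on $d$ binary variables, with no bound on the in-degree of the competing graphs. The structure prior of Pensar, Nyman, Koski and Corander has a tuning parameter $\kappa$, and we show that it has two critical values, $1/2$ and $e^{-1/2}$. Above $e^{-1/2}$, and in particular under the uniform prior, recovering a sparse model takes a sample size that is doubly exponential in $d$. The same holds for BIC and for staged trees. Between the critical values the worst-case sample size is exponential. For $\kappa\le 1/2$ it is $d^{(2+o(1))\log_2\log d}$, so no fixed $\kappa$ gives a polynomial sample size. A modified prior attains the optimal order $\log d$.

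## 1 Introduction

Context-specific independence (CSI) makes a Bayesian network more parsimonious by letting rows of a conditional probability table share their parameters (Boutilier et al. 1996). Decision trees, decision graphs, staged trees and LDAGs are all built on this idea. They are usually learned by maximizing a marginal likelihood or BIC (Friedman and Goldszmidt 1996; Chickering et al. 1997; Freeman and Smith 2011; Pensar et al. 2015; Hyttinen et al. 2018). The standard justification is consistency for a fixed number of variables (Haughton 1988; Görgen et al. 2022).

In practice these scores overfit. Pensar et al. (2015) observed that the marginal likelihood prefers dense LDAGs with many labels, although the effect must disappear asymptotically. They therefore introduced a prior that charges a factor $\kappa$ for every parameter removed by labels, and chose $\kappa$ by cross-validation. Pensar et al. (2016) and Leonelli (2026) use priors over general partitions of the rows. The latter paper documents the overfitting of BIC and attributes it to the number of partitions. To our knowledge, it has not been established how much data removes the overfitting, or how strong the prior has to be.

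Here we answer both questions. Let $n^*(d)$ be the sample size from which on the highest-scoring LDAG is correct, uniformly over a class of sparse and well-separated distributions. Our main result, Theorem 5, is summarized below.

| Structure prior | Sample complexity $n^*(d)$ |
|---|---|
| $e^{-1/2}<\kappa\le1$ | $\exp\big(2^{(1+o(1))d}\big)$ |
| $1/2<\kappa<e^{-1/2}$ | $\exp(\Theta(d))$ |
| $0<\kappa\le1/2$ | $d^{(2+o(1))\log_2\log d}$ |
| $\kappa\le1/2$, with added penalties on edges and parameters | $\Theta(\log d)$ |

The lower bounds in the first and third rows hold for every distribution in the class, even when the order of the variables is known.

For ordinary DAGs, sample complexity and high-dimensional consistency have been studied by Friedman and Yakhini (1996), Zuk et al. (2006), van de Geer and Bühlmann (2013) and Zhou and Chang (2023). In those models an extra parent always costs extra parameters, whereas an LDAG can acquire any number of parents for a single parameter. Our critical values are minimal penalties in the spirit of Birgé and Massart (2007). The added penalties follow the idea of the extended BIC of Chen and Chen (2008).

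Section 2 defines the problem and derives some properties of the score. Section 3 gives sufficient sample sizes, and Section 4 constructs the LDAGs that overfit at smaller ones. The results are combined in Section 5 and discussed in Section 6.

## 2 LDAGs and their Bayesian score

### 2.1 Preliminaries and definition of the sample complexity

We begin with a rough calculation, which is not used in the proofs. Take ten independent fair coins and give one of them the other nine as parents. Divide the 512 rows of its table into two classes, according to whether the observed frequency exceeds $1/2$. By the normal approximation, the log-likelihood increases by about $512/\pi$, however large the sample size $n$ is. The additional parameter costs $\frac12\log n$. The false model therefore wins until $n\approx10^{141}$. An LDAG cannot use arbitrary classes, but we will see that this restriction gives almost no protection.

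Let $V=\{1,\dots,d\}$ index binary variables $X_1,\dots,X_d$. The data are $n\ge4$ independent observations from a distribution $P$. Logarithms are natural unless marked. We write $H$ for the binary entropy and $D(\cdot\|\cdot)$ for the binary Kullback–Leibler divergence. For a parent set $\Pi$ we write $k=|\Pi|$ and $q=2^k$. The vertices of the cube $\{0,1\}^\Pi$ are called *rows*, and two rows are adjacent if they differ in one coordinate.

**Definition 1.** *Local structure.* A local structure for node $j$ is a set $\Pi\subseteq V\setminus\{j\}$ together with a partition $\mathcal S$ of $\{0,1\}^\Pi$ into connected classes. Every $i\in\Pi$ must be relevant, meaning that some cube edge in direction $i$ joins two different classes.

The regular maximal LDAGs of Pensar et al. (2015) are exactly the DAGs with a local structure at each node. The label of $(i,j)$ lists the cube edges in direction $i$ that lie within a class. The dimension $\dim\Theta_{G_L}$ of an LDAG $G_L$ is its total number of classes. The dimension $\dim\Theta_G$ of the underlying DAG $G=(V,E)$ is its total number of rows.

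If $X_j$ has $u$ ones and $v$ zeros in a class $S$, the marginal likelihood of the class is
$$M_S=\frac{B(u+\alpha_S,v+\alpha_S)}{B(\alpha_S,\alpha_S)},\qquad \alpha_S=\frac{N|S|}{2q},$$
where $N>0$ is the equivalent sample size. We use the prior
$$p(G_L)\propto\kappa^{\dim\Theta_G-\dim\Theta_{G_L}}\;d^{-a|E|-a^2\dim\Theta_{G_L}},\qquad 0<\kappa\le1,\quad a\ge0 .$$
The case $a=0$ is the prior of Pensar et al. (2015). With $c=\log(1/\kappa)$, the log score is the sum over the nodes of
$$\sigma(\Pi,\mathcal S)=\sum_{S\in\mathcal S}\log M_S-c\,(q-|\mathcal S|)-(ak+a^2|\mathcal S|)\log d .$$
Deleting irrelevant coordinates leaves every $M_S$ unchanged and does not decrease $\sigma$. We may therefore ignore relevance when constructing partitions with a high score.

For $U\subseteq V\setminus\{j\}$, put $f_{j,U}(x)=P(X_j=1\mid X_U=x)$.

**Definition 2.** *True and correct structures.* The true structure of $(j,U)$ is $(\Pi^*,\mathcal S^*)$, where $\Pi^*$ is the set of coordinates on which $f_{j,U}$ depends, and $\mathcal S^*$ consists of the connected components of its level sets in $\{0,1\}^{\Pi^*}$. A local structure with $\Pi\subseteq U$ is correct if $\Pi\supseteq\Pi^*$ and $f_{j,U}$ is constant on every class.

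A correct partition refines the lift of $\mathcal S^*$ to $\{0,1\}^\Pi$. Unless it is the true structure, it has more than $r=|\mathcal S^*|$ classes.

An LDAG is a *CSI-map* of $P$ if $P$ factorizes according to it. Equivalently, each local structure is correct when $U$ is the set of predecessors in a topological order. A CSI-map of least dimension thus has the true structure at every node.

Fix $s\ge2$ and $0<\delta\le1/10$. We always assume
$$P(X_i=x_i\mid X_{V\setminus\{i\}}=x_{V\setminus\{i\}})\ge\delta\quad\text{for all }i,x. \tag{1}$$
The same bound then holds for any smaller conditioning set, and every row has probability at least $\delta^k$. We call $(j,U)$ *separated* if $|\Pi^*|\le s$, distinct values of $f_{j,U}$ differ by at least $\delta$, and $|f_{j,U}-1/2|\ge\delta$. We consider two learning problems.

* In the *ordered problem*, the search space consists of all LDAGs compatible with the order $1,\dots,d$. The class consists of all $P$ for which every $(j,\{1,\dots,j-1\})$ is separated.
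* In the *unordered problem*, the search space consists of all LDAGs. The class consists of all $P$ under which $V$ splits into independent blocks of size at most $s$ and every $(j,U)$ is separated.

**Definition 3.** *Sample complexity.* The score recovers $P$ if every maximizer is a CSI-map of $P$ of least dimension in the search space. The sample complexity $n^*(d)$ is the least $n_0$ such that, for all $n\ge n_0$ and all $P$ in the class, the score recovers $P$ with probability at least $1/2$.

All asymptotics are as $d\to\infty$, and we write
$$\Lambda=\log d\cdot\log_2\log d .$$
Constants denoted by $C$ may depend on fixed parameters, but never on $d$, $n$ or $P$.

### 2.2 Properties of the score

Let $L_S$ be the maximized likelihood of a class, and put $O_S=\log(L_S/M_S)\ge0$. For a class without observations, $O_S=0$.

**Lemma 1.** *Let a class have $u$ ones and $v$ zeros, with $m=u+v\ge1$.*

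*(a) In any partition, all but at most $C$ such classes satisfy $O_S\ge\log2$.*

*(b) If $u,v\ge1$, then $O_S\ge\frac12\log\min(u,v)-C$.*

*(c) Always $O_S\le C(k+\log n)$. If $u,v\ge\delta m/2$, then $O_S\le\frac12\log n+C(k+1)$.*

*Proof.* Write $\alpha=\alpha_S\in[N2^{-k-1},N/2]$. If $u,v\ge1$, Stirling's formula gives
$$M_S/L_S\asymp\alpha\Big(\frac m{uv}\Big)^{1/2}\Big(\frac{uv}{m^2}\Big)^{\alpha},$$
up to factors depending only on $N$. If $uv=0$, then $L_S=1$ and $M_S=\prod_{i=0}^{m-1}\frac{\alpha+i}{2\alpha+i}$. This product is at most $1/2$ and is of order $m^{-\alpha}$. These formulas give (b) and (c).

They also show that $M_S/L_S>1/2$ forces $\alpha\ge1/C$. Since $\sum_S\alpha_S=N/2$, part (a) follows. $\square$

A row with $m$ observations and success probability $\theta$ can gain at most
$$w=mD(K/m\,\|\,\theta),\qquad K\sim\mathrm{Bin}(m,\theta),$$
over the true log-likelihood. The mean of $w$ tends to $1/2$ as $m\to\infty$, which is the source of the critical value $e^{-1/2}$. The largest possible mean is $\log2$, which is the source of the critical value $1/2$.

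**Lemma 2.** *For all $m\ge1$ and $0<\theta<1$,*
$$\mathbb Ew\le\log2-(1-2\theta)^2/200 .$$

*Proof.* By symmetry let $\theta\le1/2$, and put $\bar\theta=1-\theta$ and $y=1-2\theta$. For $m=1$ the mean is $H(\theta)$, and for $m=2$ it is $2H(\theta)-(1-y^2)\log2$. Both cases follow from $H(\theta)\le\log2-y^2/2$. For $m\ge3$ we show that $\mathbb Ew\le11/16$, which is less than $\log2-1/200$.

Size-biasing gives
$$\mathbb E\Big[K\log\frac K{m\theta}\Big]=m\theta\,\mathbb E\log\frac Y{m\theta},\qquad Y=1+\mathrm{Bin}(m-1,\theta).$$
The variable $Y$ has mean $\nu=m\theta+\bar\theta$, variance $\bar\theta(\nu-1)$ and third central moment $y\bar\theta(\nu-1)$. Put $\omega=\bar\theta/\nu$, so that $m\theta=\nu(1-\omega)$. Apply $\log(1+x)\le x-x^2/2+x^3/3$ to $x=Y/\nu-1$, and use $-(1-\omega)\log(1-\omega)\le\omega-\omega^2/2$. This yields
$$\mathbb E\Big[K\log\frac K{m\theta}\Big]\le\frac{\bar\theta}2+\frac{\omega(1-\omega)}2+\frac y3\Big(1-\frac1m\Big)\omega(1-\omega)^2 .$$
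Adding the corresponding bound for $m-K$, with $\omega'=\theta/(m\bar\theta+\theta)$, gives $\mathbb Ew\le\frac12+F$, where
$$F=\frac{\omega(1-\omega)+\omega'(1-\omega')}2+\frac y3\Big(1-\frac1m\Big)\big[\omega(1-\omega)^2-\omega'(1-\omega')^2\big].$$
It remains to prove that $F\le3/16$.

If $m\ge6$, then $\omega'(1-\omega')\le\theta/(m\bar\theta+2\theta)\le(1-y)/8$. Hence
$$F\le\frac18+\frac{1-y}{16}+\frac{4y}{81}\le\frac3{16}.$$

For $m=3,4,5$, put $b=(m-1)/(m+1)$ and $z=y^2$. Substitution gives
$$F=\frac{(1-b^2)(1-z)}4\left[\frac{1+b^2z}{(1-b^2z)^2}+\frac{2bz}3\cdot\frac{3b-1-(3-b)b^2z}{(1-b^2z)^3}\right].$$
Since $3-b\ge3b-1$, the bracket is at most
$$\frac{1+(3b^2-2b/3)z}{(1-b^2z)^2}=\sum_{i\ge0}g_iz^i,\qquad g_i=b^{2i}\Big(1+i\Big(4-\frac2{3b}\Big)\Big).$$
Using $(1-z)z^i\le1/4$ for $i\ge1$, we obtain
$$F\le\frac{1-b^2}4\Big(1+\frac14\sum_i(g_i-1)_+\Big).$$
For $m=3$ no $g_i$ exceeds one, so $F\le3/16$. For $m=4$ only $g_1=7/5$ does, so $F\le0.176$. For $m=5$ only $g_1=16/9$ and $g_2=112/81$ do, so $F<0.18$. $\square$

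We also need some standard facts about exponential moments. Sharper versions are given by Agrawal (2022).

**Lemma 3.** *(a) For $0\le\lambda<1$, we have $\mathbb Ee^{\lambda w}\le2/(1-\lambda)$.*

*(b) For every $\eta>0$ there is $\lambda>0$ such that $\mathbb Ee^{\lambda w}\le e^{\lambda(\mathbb Ew+\eta)}$ for all $m$ and $\theta$.*

*(c) As $m\to\infty$, we have $\mathbb Ew\to1/2$ and $\mathbb Ee^{w/2}\to\sqrt2$, uniformly in $\theta\in[\delta,1-\delta]$.*

*Proof.* Chernoff's bound gives $\Pr(w\ge t)\le2e^{-t}$, and integration gives (a). Part (b) follows from this tail bound and the inequality $e^{\lambda w}\le1+\lambda w+\lambda^2w^2e^{w/4}$ for $\lambda\le1/4$. By the central limit theorem, $w$ converges in law to $\chi_1^2/2$, uniformly in $\theta\in[\delta,1-\delta]$. The tail bound supplies the uniform integrability needed for (c). $\square$

## 3 Sample sizes sufficient for learning LDAGs

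**Theorem 1.** *Fix $\gamma>0$. In either problem, the score recovers $P$ with probability $1-O(1/d)$, uniformly in $n$ and in $P$ from the class, in each of the following cases:*

*(a) $\kappa$ and $a$ are arbitrary, and $\log n\ge C2^d$;*

*(b) $\kappa<e^{-1/2}$, $a=0$ and $\log n\ge Cd$;*

*(c) $\kappa\le1/2$, $a=0$ and $\log n\ge(2+\gamma)\Lambda$;*

*(d) $\kappa\le1/2$, $a\ge a_0(N,s,\delta,\kappa)$ and $n\ge C\log d$.*

*Proof.* We show that the true structure is the unique best local structure for all pairs $(j,U)$ occurring in the problem, and then compare orders. The constants in Steps 1 and 2 do not depend on $a$.

*Step 1: a good event.* Fix a small $\varepsilon>0$. Put $\eta=\delta^{s+3}/2$ and $t_k=(k+2)\log d$. Consider $\Pi\subseteq U$ and write $f=f_{j,U}$. Let $n_x$ be the count of row $x$ and $\hat\theta_x$ the frequency of $X_j=1$ in that row. Let $T$ be the number of nonempty rows. Let $\ell_\Pi$ be the log-likelihood of column $j$ under $f_{j,\Pi}$, and put
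$$\ell^*=\ell_{\Pi^*},\qquad W=\sum_xn_xD\big(\hat\theta_x\,\|\,f_{j,\Pi}(x)\big).$$
Every partition satisfies $\sum_S\log L_S\le\ell_\Pi+W$. Given the columns in $\Pi$, the terms of $W$ are independent variables of the kind studied in Section 2.2.

Each of the following statements fails with probability $O(e^{-t_k})$.

* **(E1)** If $n\delta^k\ge Ct_k$, then every row has $n_x\ge n\delta^k/2$ and $|\hat\theta_x-f_{j,\Pi}(x)|\le\delta/4$.
* **(E2)** $W\le(\log2+\eta)T+Ct_k$. If $\Pi\supseteq\Pi^*$, then $W\le(\log2-\eta)T+Ct_k$.
* **(E3)** If $\Pi\not\supseteq\Pi^*$, then $\ell_\Pi-\ell^*\le-2\eta n+2t_k$.
* **(E4)** If $c>1/2$ and all $n_x$ exceed a suitable constant, then
$$W\le\Big(\frac14+\frac c2\Big)q+C_0t_k\quad\text{and}\quad W\le(\log2+\varepsilon)q+2t_k,$$
where $C_0$ does not depend on $\varepsilon$.
* **(E5)** Every correct partition with $r+1$ classes satisfies
$$\sum_S\log L_S-\ell^*\le(1+\varepsilon)(q\log2+t_k)+C.$$

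Statement (E1) follows from the Chernoff and Hoeffding bounds. The others follow from the exponential Markov inequality. For (E2) use Lemmas 2 and 3(b), noting that $|f-1/2|\ge\delta$ gives $\mathbb Ew\le\log2-2\eta$. For (E4) use Lemma 3(b) and (c), with exponent $1/2$ for the second bound. In (E5) there are at most $2^q$ partitions. For each, the left side is a sum of $r+1$ conditionally independent variables $w$, and Lemma 3(a) applies with $\lambda=1/(1+\varepsilon)$.

For (E3), take $i\in\Pi^*\setminus\Pi$. By (1) and separation,
$$\mathbb E(f-f_{j,\Pi})^2\ge\mathbb E\operatorname{Var}(f\mid X_{V\setminus\{i\}})\ge\delta^{s-1}\cdot\delta(1-\delta)\cdot\delta^2\ge2\eta .$$
The Hellinger affinity of two Bernoulli laws with means $p,p'$ is at most $1-(p-p')^2/2$. Hence $\mathbb Ee^{(\ell_\Pi-\ell^*)/2}\le e^{-\eta n}$, which gives (E3).

There are at most $d^{k+1}/k!$ pairs $(j,\Pi)$ with $|\Pi|=k$, and at most $2^s$ functions $f$ for each $j$. All the statements therefore hold simultaneously with probability $1-O(1/d)$. We assume from now on that they hold.

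*Step 2: three comparisons.* Let $\Delta$ be the score of a competitor minus that of the true structure, both computed with $a=0$. By (E1) and Lemma 1(c), the true structure scores at least $\ell^*-\frac r2\log n-C$.

Suppose first that $c\ge\log2$. By Lemma 1(a), a class with $T_S$ nonempty rows pays $O_S+c(|S|-1)\ge T_S\log2$. There are at most $C$ exceptions, each short by at most $\log2$. The competitor thus scores at most $\ell_\Pi+W-T\log2+C$. By (E2), (E3) and $T\le n$,
$$\Delta\le-\eta T+Ct_k+\tfrac r2\log n. \tag{2}$$

Next, for any $c$, an incorrect competitor with $n\delta^k\ge Ct_k$ satisfies
$$\Delta\le-\eta n\delta^k+C(q+t_k+\log n). \tag{3}$$
If $\Pi\not\supseteq\Pi^*$, this follows from (E2) and (E3). Otherwise some class contains two rows whose frequencies differ by at least $\delta/2$. By Pinsker's inequality, pooling them loses at least $n\delta^{k+2}/8$ relative to $\ell^*+W$, and (E2) again gives (3).

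Now let $n\ge d$. Call $\Pi$ *small* if
$$k\le k_0=\lfloor\varepsilon\log n/\log(1/\delta)\rfloor .$$
For small sets, $n\delta^k\ge n^{1-\varepsilon}$, $q\le n^\varepsilon$ and $t_k=O(\log^2n)$. So (3) excludes all small incorrect competitors. It does so for any fixed $a$, since the additional penalty favors a competitor by at most $O(\log d)$.

A small correct competitor has $r+h$ classes with $h\ge1$. By (E1) and Lemma 1(b), each class has $O_S-c\ge\frac12(1-2\varepsilon)\log n$. Since $r\le2^s$,
$$\Delta\le\Big(\sum_S\log L_S-\ell^*-cq\Big)-\frac h2(1-2^{s+2}\varepsilon)\log n+C. \tag{4}$$
The first term is at most $W-cq$. If $c>1/2$, (E4) shows that this is at most $C_0t_k$. It is positive only when $q\le C_1t_k$, where $C_1$ is independent of $\varepsilon$. In that case $k\le(1+o(1))\log_2\log d$, and so
$$t_k\le(1+o(1))\Lambda. \tag{5}$$

Finally, a set that is not small contains a small set of size $k_0$, whose rows are all nonempty. Thus
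$$T\ge n^\zeta/2,\qquad\zeta=\varepsilon\log2/\log(1/\delta). \tag{6}$$
If $c\ge\log2$ and $n\ge d^{3/\zeta}$, then (2) and (6) exclude every parent set that is not small, for any fixed $a$.

*Step 3: the four cases.* In cases (a) and (b) every parent set is small. In case (a), (E2) gives $W=O(2^d)$, so (4) is negative. A positive $a$ only lowers the relative score of a correct competitor. In case (b), the first term in (4) is at most $C\Lambda=o(d)$ by (5), so (4) is again negative.

In case (c), only small correct competitors with $q\le C_1t_k$ remain. Use (E5) if $h=1$, and the second bound in (E4) if $h\ge2$. Since $c\ge\log2$, the first term in (4) is at most
$$h\big(1+\varepsilon+C_1\varepsilon+o(1)\big)\Lambda .$$
Hence (4) is negative if $\varepsilon$ is small enough in terms of $\gamma$.

In case (d), every competitor not already excluded satisfies $\Delta\le C_2t_k$, with $C_2$ independent of $a$. For $n\ge d^{3/\zeta}$ this follows from (4), and for smaller $n$ from (2). Take $a>\max\{1,(s+2)C_2\}$.

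* A correct competitor pays an additional penalty of at least $a(k-|\Pi^*|+1)\log d\ge at_k/(s+2)$ relative to the true structure, and is excluded.
* Any competitor with $k\ge2(s+a2^s+1)$ pays at least $at_k/2$, and is excluded.
* The remaining competitors are incorrect and have bounded $k$. They are excluded by (3) once $n\ge C\log d$.

*Step 4: comparing orders.* The ordered problem is now settled. In the unordered problem, the best LDAG for each order consists of true structures. It has no edges between blocks, and the orders within different blocks can be chosen independently.

Within a block, the sum of the terms $\ell^*$ is the true log-probability of the data of that block, whatever the order. By Lemma 1, (E1) and (E2), the score of the block equals this common value plus
$$-\big(\tfrac12\log n+a^2\log d\big)\dim\;-\;a|E|\log d+O(\log d).$$
Here $\dim$ and $|E|\le s^2$ refer to the block, and the implied constant is independent of $a$. A smaller dimension therefore wins when $\log n/\log d\to\infty$, as in cases (a)–(c), or when $a$ is large, as in case (d). $\square$

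## 4 Overfitting of LDAGs

In this section we take $U=V\setminus\{j\}$ and assume only (1) and $|\Pi^*|\le s$. We say that node $j$ *overfits* if some local structure scores higher than the true one. The tail bound on $w$ shows that, with probability $1-o(1/d)$,
$$\sum_{S\in\mathcal S^*}\log L_S\le\ell^*+C\log d. \tag{7}$$

The main difficulty is that the classes must be connected. We obtain connectivity from the Hamming code. Choose a set $A\subseteq\Pi\setminus\Pi^*$ of $2^h-1$ coordinates and identify them with the nonzero vectors of $\mathbb F_2^h$. The *syndrome* of a row $x$ is $\sum_{i\in A}x_i\,i\in\mathbb F_2^h$. From any row, each other syndrome is reached by flipping exactly one coordinate in $A$.

A *sheet* is a subcube obtained by fixing the coordinates in $A\cup\Pi^*$. Both the syndrome and $f=f_{j,U}$ are constant on a sheet. For fixed $h$, the number of sheets is bounded. Below, rows are always attached to other sheets by flipping a coordinate in $A$.

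### 4.1 Rows with many observations

**Theorem 2.** *Let $\kappa>e^{-1/2}$, $a\ge0$ and $0<\gamma<1$. Uniformly for*
$$d\le n\le\exp\big(2^{(1-\gamma)d}\big),$$
*node $j$ overfits with probability $1-o(1/d)$.*

*Proof.* We collect almost $1/2$ from every row with few classes. Row counts may differ by exponential factors, so a class with a perturbed parameter must be confined to rows with comparable counts.

Take $\Pi\supseteq\Pi^*$ of size
$$k=\min\Big\{d-1,\Big\lfloor\frac{\log n}{2\log(1/\delta)}\Big\rfloor\Big\}.$$
Then $q\ge d^{\Omega(1)}$ and $\log n\le2^{(1-\gamma)k+1}$. Every row has expected count at least $\sqrt n$, so with probability $1-o(1/d)$ all counts are within a factor of two of their means. Condition on such columns $\Pi$. By (1), $\log n_x$ changes by at most $\lambda=\log(4/\delta)$ along a cube edge.

Fix $\varepsilon>0$ with $c<1/2-8\varepsilon$, and put
$$b=\frac{2\lambda}{\gamma\varepsilon},\qquad J=\frac{2e^{\lambda/2}}\varepsilon,\qquad\nu_0=Je^{(b+\lambda)/2}.$$
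Choose a large integer $R$ in terms of $\varepsilon$ and $\nu_0$. Then choose $h$ with $(R+1)2^{-h}(1+\nu_0)^2\le\varepsilon$. Select $R$ nonzero syndromes, and let $\mathcal D$ be the set of the $R2^{-h}q$ rows having one of them. Sheets have dimension $k'=k-O(1)$.

*Step 1: pieces with comparable counts.* Divide the real line into intervals of length $b$. An edge within a sheet of $\mathcal D$ is *cut* if the values of $\log n_x$ at its ends lie in different intervals. By averaging over translations of the intervals, we may assume that at most a fraction $\lambda/b$ of these edges are cut.

Delete the cut edges and call the resulting components of the sheets *pieces*. A piece is *large* if it has at least $2^{(1-\gamma/2)k'}$ rows, and *small* otherwise.

By the edge-isoperimetric inequality (Hart 1976), a subset $K$ of a $k'$-cube has at least $|K|(k'-\log_2|K|)$ boundary edges. A small piece $K$ therefore meets at least $\gamma k'|K|/2$ cut edges. There are at most $\lambda k'|\mathcal D|/(2b)$ cut edges, each meeting two pieces. So the small pieces contain at most $\varepsilon|\mathcal D|$ rows.

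Call a row *free* if it is outside $\mathcal D$ and has nonzero syndrome. It has $R$ neighbors in $\mathcal D$, all in different sheets. There are at most $2^h\varepsilon|\mathcal D|=\varepsilon Rq$ edges from free rows to small pieces. Hence all but at most $2\varepsilon q$ free rows are adjacent to at least $R/2$ large pieces.

*Step 2: parameters for the pieces.* For a large piece $K$, choose $n_K$ such that $n_K\le n_x<e^bn_K$ on $K$. Draw $\mu_K$ uniformly from $[-J,J]$, independently for different pieces, and set
$$\theta_K=f+\mu_K\sqrt{f(1-f)/n_K}.$$
For a row $x$ in $K$, or a free row adjacent to $K$, this can be written as
$$\theta_K=f+\nu(x,K)\sqrt{f(1-f)/n_x}.$$
Here $\nu(x,K)$ is uniform on a symmetric interval whose half-length lies between $2/\varepsilon$ and $\nu_0$.

Call a free row *served* if its values $\nu(x,K)$ come within $\varepsilon$ of every point of $[-1/\varepsilon,1/\varepsilon]$. For $R$ large enough, a row adjacent to $R/2$ large pieces is served with probability at least $1-\varepsilon$. We can therefore fix the $\mu_K$ so that at least $(1-4\varepsilon)q$ rows are served. Column $j$ has not been used so far.

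*Step 3: the partition.* Put $Z_x=(\hat\theta_x-f)\sqrt{n_x/(f(1-f))}$. Start one class from each large piece and one from each sheet of syndrome zero. Attach each served row with $|Z_x|\le1/\varepsilon$ to an adjacent large piece with $|\nu(x,K)-Z_x|\le\varepsilon$. Attach every remaining row to its adjacent sheet of syndrome zero. The classes are connected, and there are $O(2^{\gamma k/2})$ of them.

Evaluate the likelihood at $\theta_K$ on the class of $K$, and at $f$ on the other classes. By Taylor's formula, a row in the class of $K$ gains
$$\nu Z_x-\nu^2/2+O\big((1+|Z_x|)/\sqrt{n_x}\big),\qquad\nu=\nu(x,K),$$
over the true log-likelihood. All other rows gain zero.

A served row thus gains at least $\frac12Z_x^2\mathbf 1\{|Z_x|\le1/\varepsilon\}-\varepsilon$. The $Z_x$ are independent and asymptotically standard normal. By Hoeffding's inequality, the served rows together gain at least $(1/2-5\varepsilon)q$ with probability $1-e^{-\Omega(q)}$.

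The $Z_x$ are also uniformly sub-Gaussian, with $\mathbb E|Z_x|\le1$. Hence $\sum_{x\in\mathcal D}|Z_x|\le2|\mathcal D|$ with probability $1-e^{-\Omega(q)}$. The rows in large pieces then lose at most $3(1+\nu_0)^2|\mathcal D|\le3\varepsilon q$.

By Lemma 1(c), the score is at least
$$\ell^*+\Big(\frac12-8\varepsilon-c\Big)q-O\big(2^{\gamma k/2}(k+\log n)\big).$$
The last term includes the penalty involving $a$, and it is $o(q)$. Comparison with (7) completes the proof. $\square$

### 4.2 Rows with a single observation

For $\kappa<e^{-1/2}$, well-filled rows no longer pay for their labels. Rows with one observation still can.

**Theorem 3.** *Let $a=0$ and let the variables be independent Bernoulli$(\theta)$, where $\theta<1/2$ and $H(\theta)>c$. Uniformly for $d\le n\le e^{H(\theta)d}$, node $j$ overfits with probability $1-o(1)$.*

*Proof.* Fix $\varepsilon>0$ with $H(\theta)-c>11\varepsilon$. We will choose $\tau\in(\theta,(2\theta+1)/4)$, then an integer $I$, and then $h$. Put
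$$\rho=\frac\theta{1-\theta},\qquad u=\frac\tau{1-\tau},\qquad\beta=\frac\rho u<1,\qquad H_\tau=-\tau\log\theta-(1-\tau)\log(1-\theta).$$
Since $H_\tau>H(\theta)$, we can take a parent set of size $k=\lfloor\log n/H_\tau\rfloor\le d-1$.

*Step 1: layers.* A row with $t$ ones has expected count $n(1-\theta)^k\rho^t$. Let $t_0$ be the least $t$ for which this is at most $\varepsilon$. Then $t_0=\tau k+O(1)$. *Layer $i$* consists of the rows with $t_0+i$ ones. Let $Q_i$ be its number of rows and $m_i$ its expected number of observations. Thus $m_0\ge\rho\varepsilon Q_0=e^{\Omega(k)}$.

For fixed $i$, we have $Q_i/Q_0\to u^{-i}$ and $m_i/m_0\to\beta^i$. Ratios of successive binomial coefficients are monotone, so for all $i\ge0$,
$$Q_{-i}\le Q_0(u+o(1))^i,\qquad m_i\le m_0(\beta+o(1))^i .$$
In particular $\sum_{i\le0}Q_i\le Cm_0$ for large $k$, with $C$ independent of $\tau$.

Put $\mu=m_1+\dots+m_I$. Since $\beta\to1$ as $\tau\downarrow\theta$, we can choose $\tau$, and then $I$, so that
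$$\sum_{i\le0}Q_i\le\varepsilon\mu,\qquad\sum_{i>I}(i+1)m_i\le\varepsilon\mu. \tag{8}$$
Let $\mathcal B$ be the union of the layers $i\le I+1$. It has $O(\mu)$ rows. For a large constant $h$, there are therefore three syndromes $z_0,z_1,z_*$ whose rows in $\mathcal B$ number at most $\varepsilon\mu$.

*Step 2: the partition.* For $y\in\{0,1\}$, each sheet with syndrome $z_y$ starts a class of *type $y$*, consisting of its rows in layers $0,\dots,I+1$. Each sheet with syndrome $z_*$ starts a class of *type $*$*, consisting of its rows in $\mathcal B$. These sets are connected, being unions of at least two consecutive layers of a cube.

Call an observation *good* if it lies in layers $1,\dots,I$, is alone in its row, and the row has none of the three syndromes. Attach this row to the adjacent class whose type equals the observed value of $X_j$.

Attach every other nonempty row not yet placed to a class of type $*$. To do so, move to its neighbor with syndrome $z_*$ if necessary, descend within that sheet until $\mathcal B$ is reached, and add the whole path to the class of the sheet. For a row in layer $i>I$, this adds at most $i+1$ rows. The rows left over are empty and remain singleton classes, at no cost.

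*Step 3: the score.* Each row in a layer $i\ge0$ has expected count at most $\varepsilon$. Together with (8), this gives the following with probability $1-o(1)$:

* there are at least $(1-3\varepsilon)\mu$ good observations;
* at most $2\varepsilon^2\mu$ observations lie in the starting sets of types $0$ and $1$;
* the classes of the three types contain at most $(1+4\varepsilon)\mu$ rows.

Indeed, the number of pairs of observations sharing a row in layers $1,\dots,I$ has mean at most $\varepsilon\mu/2$ and variance $O(\mu)$. The other counts involved are sums of independent terms bounded by $k+1$, with mean $O(\mu)$. Chebyshev's inequality applies because $\mu=e^{\Omega(k)}$.

Evaluate the likelihood at success probabilities $\varepsilon$, $1-\varepsilon$ and $\theta$ on types $0$, $1$ and $*$. The gains of the good observations are independent and bounded, with mean $H(\theta)+\log(1-\varepsilon)$. An observation in a starting set of type $0$ or $1$ loses at most $\log(1/\varepsilon)$. All other observations gain zero. The total gain is therefore at least $(H(\theta)-7\varepsilon)\mu$ with probability $1-o(1)$.

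The prior costs at most $(c+4\varepsilon)\mu$, and only boundedly many classes contain observations. By Lemma 1(c), the score is at least
$$\ell^*+(H(\theta)-c-11\varepsilon)\mu-O(k).$$
This exceeds the bound in (7). $\square$

### 4.3 Selection among many parent sets

The last construction works for every $\kappa$. It uses a small table and a very large choice of parent sets.

**Theorem 4.** *Let $a=0$, $0<\kappa\le1$ and $0<\gamma<1$. Uniformly for $d^7\le n\le e^{(2-\gamma)\Lambda}$, node $j$ overfits with probability $1-o(1/d)$.*

*Proof.* Put $k=\lfloor\log_2\log d\rfloor$. Form $k$ disjoint groups of $g=\lfloor(d-1-s)/k\rfloor$ variables outside $\Pi^*\cup\{j\}$. Greedily select a family $\mathcal F$ of transversals such that any two differ in at least $\sqrt k$ groups. This gives $|\mathcal F|\ge g^{k-\sqrt k}/2^k$, so $\log|\mathcal F|=(1-o(1))\Lambda$.

Fix a row $z\in\{0,1\}^{\Pi^*}$ and write $f=f(z)$. For $F\in\mathcal F$, let $C_F$ be the event that $X_{\Pi^*}=z$ and all variables in $F$ equal one. Its probability $p_F$ is at least $\delta^{k+s}=(\log d)^{-O(1)}$. Define
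$$\xi_F=\frac{(X_j-f)\mathbf 1_{C_F}}{\sqrt{f(1-f)p_F}}.$$
These variables have mean zero and variance one, and they are bounded by some $B_d=(\log d)^{O(1)}$. By (1), their pairwise correlations are at most $\varrho=(1-\delta)^{\sqrt k}=o(1)$.

Let $Z_F$ be the sum of $\xi_F$ over the sample, divided by $\sqrt n$. We use Proposition 2.1 of Chernozhukov et al. (2017). For independent identically distributed centered vectors in $\mathbb R^p$, whose coordinates have unit variance and are bounded by $B_d$, it states that the normalized sum and the Gaussian vector with the same covariance assign probabilities to any rectangle that differ by at most
$$C\big(B_d^2\log^7(pn)/n\big)^{1/6}.$$
With $p=|\mathcal F|$ and $n\ge d^7$, this error is $o(1/d)$.

Put $t=\sqrt{(2-\gamma/2)\Lambda}$. By the inequality of Slepian (1962), the probability that the Gaussian maximum is at most $t$ does not decrease if all correlations are raised to $\varrho$. The maximum then has the form $\sqrt\varrho\,G_0+\sqrt{1-\varrho}\,\max_FG_F$, with independent standard normal variables. Separating the event $G_0<-2\sqrt{\log d}$ bounds the probability by
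$$d^{-2}+\exp\big(-|\mathcal F|e^{-(1+o(1))t^2/2}\big)=o(1/d).$$
So some $Z_F$ exceeds $t$ with probability $1-o(1/d)$.

For each $F$, lift $\mathcal S^*$ to $\Pi^*\cup F$ and split the row $C_F$ off from its class. The rest of that class is still connected. Chernoff's bound shows that, with probability $1-o(1/d)$ and simultaneously for all $F$, all these classes have counts $(1+o(1))$ times their means, and frequencies within $o(1)$ of the true values.

If $Z_F>t$, the row $C_F$ gains at least $(1-o(1))t^2/2$ in log-likelihood. The prior costs at most $c2^{k+s}=O(\log d)$, and there is one additional class. By Lemma 1(b), (c) and (7), the score exceeds that of the true structure by at least
$$\big(1-\gamma/4-o(1)\big)\Lambda-\tfrac12\log n\ \ge\ \big(\gamma/4-o(1)\big)\Lambda>0 .\qquad\square$$

## 5 The sample complexity of the Bayesian score

**Theorem 5.** *Fix $N>0$, $s\ge2$ and $0<\delta\le1/10$. The following hold in both the ordered and the unordered problem.*

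*(i) If $\kappa>e^{-1/2}$, then $\log_2\log n^*(d)=(1+o(1))d$, for every $a\ge0$.*

*(ii) If $1/2<\kappa<e^{-1/2}$ and $a=0$, then $\log n^*(d)=\Theta(d)$, provided that $\delta$ is small enough that $H(1/2-\delta)>\log(1/\kappa)$.*

*(iii) If $\kappa\le1/2$ and $a=0$, then $\log n^*(d)=(2+o(1))\log d\cdot\log_2\log d$.*

*(iv) If $\kappa\le1/2$ and $a\ge a_0(N,s,\delta,\kappa)$, then $n^*(d)=\Theta(\log d)$. No estimator achieves $o(\log d)$.*

*Proof.* The upper bounds are Theorem 1.

Suppose that the score recovers $P$, and let $j$ be last in a topological order of a maximizer, with $j=d$ in the ordered problem. This node has the true structure of $(j,V\setminus\{j\})$. Any other local structure can be substituted at $j$ without leaving the search space, so $j$ does not overfit. Theorems 2 and 4, with a union bound over $j$, now give the lower bounds in (i) and (iii).

For (ii), take independent Bernoulli$(1/2-\delta)$ variables. The only CSI-map of least dimension is the empty graph, and Theorem 3 applies to node $d$.

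For the lower bound in (iv), let $X_1,\dots,X_{d-1}$ be independent Bernoulli$(1/4)$. Choose $i<d$ uniformly at random, and let $X_d$ have success probability $(1+X_i)/5$. The pair $(X_i,X_d)$ is exchangeable, and the distribution lies in both classes. A CSI-map of least dimension has a single edge, between $i$ and $d$, so recovery identifies $i$. The first $d-1$ columns are independent of $i$, so the mutual information between $i$ and the data is at most $n\log2$. By Fano's inequality, the average success probability of any estimator is at most $(n+1)\log2/\log(d-1)$. $\square$

The lower bounds in (i) and (iii) did not use the block structure. In the search over all LDAGs, they hold for every distribution that satisfies (1) and has Markov blankets of bounded size.

The results also extend to other models and scores. Allowing arbitrary partitions in Definition 1 gives decision graphs, or equivalently stratified staged trees (Leonelli 2026).

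**Theorem 6.** *Theorem 5 remains true if arbitrary partitions are allowed. For either kind of partition, parts (i), (iii) and (iv) also hold when the marginal likelihood is replaced by BIC. In particular, BIC with a uniform structure prior has doubly exponential sample complexity for staged trees.*

*Proof.* For arbitrary partitions, let $\mathcal S^*$ consist of the level sets of $f_{j,U}$. Theorem 1 used only that correct partitions refine the lift of $\mathcal S^*$, which still holds. The competitors of Section 4 remain admissible.

BIC corresponds to $O_S=\frac12\log n$ for every class, and this satisfies Lemma 1. The only other properties of $M_S$ that we used are its invariance under deletion of irrelevant coordinates, which BIC shares, and the absence of a cost for empty classes. The latter was needed only in Theorem 3. $\square$

## 6 Discussion

Consistency for a fixed number of variables gives little assurance in context-specific models, since under a uniform prior it sets in only at a doubly exponential sample size. A prior that charges $\log2$ for each merged row removes the exponential dependence on $d$, and further charges of order $\log d$ for edges and parameters give the optimal rate. Pensar et al. (2015) saw overfitting appear at $\kappa=0.5$ and worsen beyond it. This agrees with our first critical value, although an asymptotic theorem cannot by itself explain an experiment with ten variables.

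The upper bounds exclude conditional probabilities near $1/2$, and some condition of this kind is needed. If $X_j$ is an independent fair coin and all observations fall in different rows, the full unlabeled table has marginal likelihood $2^{-n}$. This exceeds that of the true structure by a factor of order $\sqrt n$, whatever $\kappa$ is. A related inconsistency of Bayesian Markov order estimation was found by Csiszár and Shields (2000).

Our results concern binary variables and the exact maximizer of the score. At $\kappa=e^{-1/2}$ they leave the sample complexity between exponential and doubly exponential. With an unknown order, the upper bounds assume bounded independent blocks, and it would be of interest to extend them to large connected graphs.
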